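# Node-Wise Optimal Rates for Link-Coupled Convex Optimization Using Locally Tuned Accelerated Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how fast each individual node can converge in convex optimization over a network in which the two ends of each link share a block of variables. The nodes have different, known curvature bounds, and each link is assumed to have a strongly convex end and a smooth end. These bounds give each link an explicit length. On every connected graph, the best worst-case error at a node after $t$ communication rounds is $e^{-S}$, up to a factor $O(\sqrt{t+1})$, where $S$ is the length of the shortest $t$-step walk ending at that node. One locally tuned algorithm attains this bound at all nodes and times. The lower bound holds, as the block dimension $p$ grows, for all randomized protocols that exchange $o(p^2)$ bits. For a common strong convexity constant and local condition bounds of at least two, accelerated dual dynamics with uncoordinated restarting timers attain the exponent up to a universal factor. On some path graphs, dual gradient methods with synchronized coefficients lose a factor in the exponent that is logarithmic in the largest condition number.

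## I. Introduction

We consider convex optimization over a finite, connected, undirected graph $\mathcal G=(\mathcal V,\mathcal E)$ with at least two nodes. Node $i$ has a block $z_{ij}\in\mathbb R^p$ for each neighbor $j$, and a private cost $f_i$ of the vector $z_i=(z_{ij})_j$. Neighbors must agree on the block attached to their link:

$$\min_{z}\ \sum_{i\in\mathcal V}f_i(z_i),\qquad\text{s.t.}\quad z_{ij}=z_{ji}\quad\forall\,\{i,j\}\in\mathcal E. \tag{1}$$

This is a partial consensus problem, in the spirit of [1, Sec. 7.2]. The blocks may represent tie lines between areas of a power system, or flows between districts of a water network.

For the related *global* consensus problem, in which all nodes share one vector, Ochoa, Poveda, Uribe and Quijano [2] gave every node its own restarting timer. Their mechanism then synchronizes the timers. In the smooth case, the common period is tuned to the worst curvature bounds in the network. Later work retains this coordination [3], and optimal methods such as [4] also provide one rate for all nodes.

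Individual timers suggest a further question. Can different parts of a network run on different time scales, so that each node converges as fast as its own surroundings allow? Under global consensus there is little to gain, since any estimate can be passed to all nodes in a number of rounds equal to the diameter. In Problem (1) the nodes seek different variables, and their convergence times can differ by orders of magnitude.

The closest results are of three kinds. First, the solutions of graph-structured problems are known to depend weakly on distant data, which permits local computation [5]–[7]. These works bound the decay through spectral or conditioning constants, but do not identify the optimal error of each node at each time. Second, methods with heterogeneous delays or update rates have been analyzed through network-wide error measures [8], [9]. Third, the standard lower bounds on communication rounds [4], [10] use specific networks and restrict the iterates to certain linear spans.

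Our main contribution is a characterization of the optimal error exponent for *every graph, every node and every time*. It holds for all curvature bounds under which each link has a strongly convex end and a smooth end. The exponent is the length of a shortest walk. The upper bound uses one local proximal step per round. The lower bound, valid in large dimension, allows unlimited local computation, randomization and all-to-all communication of $o(p^2)$ bits.

We then return to the dual oracle and the timers of [2]. For a common strong convexity constant and condition bounds of at least two, timers with individual ranges attain the exponent up to a universal factor, without coordination. Dual gradient methods with synchronized coefficients cannot do so.

Several of our tools are classical. The proximal algorithm is a Peaceman–Rachford scheme [11], related to [12] and to optimized Schwarz methods [13]. Its parameters are the image impedances of filter theory [14]. Sharp contraction factors for splitting two functions appear in [15], [16], and we claim no novelty for the two-node upper bound. The exponential weights follow Agmon [17], and the dual algorithm adapts gradient extrapolation [18]. The lower bound uses a vector version of pointer chasing [19].

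Section II collects the standard facts that we use. Section III gives the algorithms and results, and Section IV works out examples. The proofs are in Section V, and Section VI lists what remains open.

*Notation:* The Euclidean and Frobenius norms are $|\cdot|$ and $|\cdot|_F$. If $a_{ij}$ is defined for each neighbor $j$ of $i$, then $a_i=(a_{ij})_j$ and $a=(a_i)_i$. Walks may repeat links, but every step crosses a link. A tilde denotes deviation from the value at the solution. Logarithms are natural.

## II. Preliminaries

For $0\le\mu<L\le\infty$, let $\mathcal F(\mu,L)$ be the set of closed proper functions $f$ such that $f-\frac\mu2|\cdot|^2$ is convex and, if $L<\infty$, $\nabla f$ exists and is $L$-Lipschitz. Put $\nu=1/L$. For $g\in\partial f(z)$ and $g'\in\partial f(z')$,

$$\big\langle (g-g')-\mu(z-z'),\ (z-z')-\nu(g-g')\big\rangle\ge0. \tag{2}$$

If $\psi$ is convex with an $\ell$-Lipschitz gradient, then

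$$\psi(x')\ge\psi(x)+\langle\nabla\psi(x),x'-x\rangle+\tfrac1{2\ell}|\nabla\psi(x')-\nabla\psi(x)|^2. \tag{3}$$

See [20, Thms. 2.1.5 and 2.1.12]. For $L=\infty$, (2) is strong monotonicity.

If $Q$ is Haar distributed on $SO(m)$ and $F$ is $\ell$-Lipschitz for $|\cdot|_F$, then [21, Thm. 5.17]

$$\mathbb P\{F(Q)\ge\mathbb EF(Q)+s\}\le e^{-(m-2)s^2/(24\ell^2)},\qquad s>0. \tag{4}$$

Let $I(Q;Z)$ denote mutual information, and let $Q'$ be a copy of $Q$ independent of $Z$. For bounded measurable $G$, the variational formula for relative entropy [22, Ch. 4] gives

$$\mathbb EG(Z,Q)\le I(Q;Z)+\log\mathbb Ee^{G(Z,Q')}. \tag{5}$$

A *$(t,B)$-protocol* is defined as follows. Each node knows the graph, all curvature bounds, its own entire cost function and a shared random seed. In each of $t$ rounds, all nodes simultaneously post bit strings on a public board. The strings have prescribed lengths, totaling at most $B$ bits over all nodes and rounds. Each node then outputs an estimate $\hat z_i$. Posts and outputs are arbitrary measurable functions of the node's knowledge and the earlier posts.

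## III. Accelerated Dynamics with Local Time Scales

**Assumption 3.1** Each $f_i$ belongs to $\mathcal F(\mu_i,L_i)$. With $\nu_i=1/L_i$, every link satisfies $\mu_i+\mu_j>0$ and $\nu_i+\nu_j>0$. □

A cost may thus be nonsmooth or contain constraints, provided that the neighboring costs are smooth. Put $D_i=1-\mu_i\nu_i>0$ and

$$c^-_{ij}=\frac{\mu_i+\mu_j}{1+\mu_j\nu_i},\qquad c^+_{ij}=\frac{1+\mu_i\nu_j}{\nu_i+\nu_j},\qquad \rho_{ij}=\sqrt{c^-_{ij}c^+_{ij}}.$$

The *condition number* and the *length* of a link are

$$K_{ij}=\frac{c^+_{ij}}{c^-_{ij}}=\frac{(1+\mu_i\nu_j)(1+\mu_j\nu_i)}{(\mu_i+\mu_j)(\nu_i+\nu_j)},\qquad \gamma_{ij}=\operatorname{artanh}\frac1{\sqrt{K_{ij}}}. \tag{6}$$

Both are symmetric in $i$ and $j$. Let $d_t(u,v)$ be the least total length of a walk from $u$ to $v$ with at least $t$ steps. Then

$$S_v(t):=\min_u d_t(u,v)$$

is the length of the shortest $t$-step walk ending at $v$.

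To a pair $(z_i,g_i)$ we associate *incoming and outgoing waves* $a_i=\alpha_i+\beta_i$ and $b_i=\alpha_i-\beta_i$, where

$$\alpha_{ij}=\sqrt{\frac{\rho_{ij}}{D_i}}\,(z_{ij}-\nu_ig_{ij}),\qquad \beta_{ij}=\frac{g_{ij}-\mu_iz_{ij}}{\sqrt{\rho_{ij}D_i}}. \tag{7}$$

This change of variables is invertible, and

$$2\sqrt{\rho_{ij}D_i}\;z_{ij}=(1+\rho_{ij}\nu_i)a_{ij}+(1-\rho_{ij}\nu_i)b_{ij}. \tag{8}$$

**Lemma 3.1** Under Assumption 3.1, the following hold.

(a) $1<K_{ij}\le\min\{L_i/\mu_i,\,L_j/\mu_j\}$ and $\mu_i<\rho_{ij}<L_i$.

(b) Each $a_i$ is the incoming wave of exactly one pair with $g_i\in\partial f_i(z_i)$, given by

$$z_i=\arg\min_{\zeta}\Big\{f_i(\zeta)+\sum_j\frac{\frac12(\rho_{ij}-\mu_i)|\zeta_j|^2-\sqrt{\rho_{ij}D_i}\,\langle a_{ij},\zeta_j\rangle}{1-\rho_{ij}\nu_i}\Big\}. \tag{9}$$

The resulting map $a_i\mapsto b_i$ is nonexpansive.

(c) The conditions $z_{ij}=z_{ji}$ and $g_{ij}=-g_{ji}$ hold if and only if $a_{ij}=e^{-\gamma_{ij}}b_{ji}$ and $a_{ji}=e^{-\gamma_{ij}}b_{ij}$.

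(d) Problem (1) has a unique solution $z^*$, and unique multipliers $g_i^*\in\partial f_i(z_i^*)$ with $g^*_{ij}=-g^*_{ji}$. □

Let $a^*$ be the incoming wave of $(z^*,g^*)$. We measure the size of the primal–dual solution by $|a^*|$, and the error at node $i$ in the norm

$$\|z_i\|_i^2=D_i\sum_j\rho_{ij}|z_{ij}|^2 .$$

Both are equivalent to the Euclidean norms, with constants that depend only on the curvature bounds.

### A. Wave Dynamics

In round $k+1$, node $i$ computes $z_i^k$ from $a_i^k$ by (9), obtains $b_i^k$ from (8), and sends $b^k_{ij}$ to neighbor $j$. The update is

$$a_{ij}^{k+1}=e^{-\gamma_{ij}}\,b_{ji}^k+\varepsilon_{ij}^{k+1}, \tag{10}$$

where $\varepsilon$ is an arbitrary disturbance. The initial state is unrestricted. Each node needs only its own curvature bounds and those of its neighbors.

### B. Dual Dynamics with Uncoordinated Timers

Suppose that all $\mu_i>0$. As in [2], node $i$ now evaluates only $h_i(x)=\arg\max_z\{\langle x,z\rangle-f_i(z)\}$. Define

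$$\nu_{ij}=\nu_i+\nu_j,\qquad T_{ij}=\sqrt{\frac{\mu_i^{-1}+\mu_j^{-1}}{\nu_{ij}}}>1,\qquad T_i=\max_jT_{ij},\qquad \eta_{ij}=\frac1{4\nu_{ij}T_{ij}}.$$

Each node has a timer, subject only to two conditions:

**(C.1)** $\ 3T_i\le\tau_i^k\le6T_i$.

**(C.2)** $\ \tau_i^{k+1}\le\tau_i^k+\frac12$.

For instance, the timer may advance at speed $1/2$ and restart at $3T_i$ whenever it would exceed $6T_i$. Phases are arbitrary, and early restarts and constant timers are allowed. A restart changes only the timer and is not reported to the neighbors.

Node $i$ has a state $x_i$, and each link has a momentum state $y_{ij}=-y_{ji}$. Write $r_i^k=h_i(x_i^k)-\nu_ix_i^k$ and $\bar r_i^{k+1}=2r_i^{k+1}-r_i^k$. Starting from $x_i^0=y_i^0$, the dynamics are

$$\begin{aligned}
x_i^{k+1}&=x_i^k+(y_i^k-x_i^k)/\tau_i^k,\\
(1+\eta_{ij}\nu_{ij})\,y_{ij}^{k+1}&=y_{ij}^k-\eta_{ij}\big(\bar r_{ij}^{k+1}-\bar r_{ji}^{k+1}+\varepsilon_{ij}^{k+1}\big),
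\end{aligned} \tag{11}$$

with link disturbances $\varepsilon_{ij}=-\varepsilon_{ji}$. The output after $t$ rounds is $\hat z_i^t=r_i^{t+1}+\nu_iy_i^t$.

### C. Main Results

For a given graph and given curvature bounds, define the minimax error of node $v$ by

$$E_v(t;p,B)=\inf\ \sup\ \big(\mathbb E\|\hat z_v-z_v^*\|_v^2\big)^{1/2}.$$

The infimum is over $(t,B)$-protocols, and the supremum is over costs $f_i\in\mathcal F(\mu_i,L_i)$ with $|a^*|\le1$. The protocol may be designed for this one node and this one time. Put

$$M_t=\min\Big\{t+1,\ \tfrac12\big(1+\max_{\mathcal E}\sqrt{K_{ij}}\big)\Big\}.$$

**Theorem 3.2** Let Assumption 3.1 hold, and fix any node $v$ and any integer $t\ge0$.

- **(P.1)** Every trajectory of (10) satisfies
$$\tfrac23\|z_v^t-z_v^*\|_v\le\Big(\sum_ue^{-2d_t(u,v)}|a_u^0-a_u^*|^2\Big)^{\frac12}+\sum_{k=1}^t\Big(\sum_ue^{-2d_{t-k}(u,v)}|\varepsilon_u^k|^2\Big)^{\frac12}.$$
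In particular, $\|z_v^t-z_v^*\|_v\le\frac32e^{-S_v(t)}|a^*|$ when $a^0=0$ and $\varepsilon=0$.

- **(P.2)** If $B/p\to\infty$ and $B/p^2\to0$ as $p\to\infty$, then
$$\frac{e^{-S_v(t)}}{2\sqrt{M_t}}\le\liminf_{p\to\infty}E_v(t;p,B)\le\limsup_{p\to\infty}E_v(t;p,B)\le\frac32e^{-S_v(t)}.$$

- **(P.3)** Suppose that all $\mu_i>0$, and define $\hat d_t$ like $d_t$ with link lengths $1/(48T_{ij})$. Under **(C.1)** and **(C.2)**, every trajectory of (11) satisfies
$$\mu_v|\hat z_v^t-z_v^*|^2\le15\sum_ue^{-2\hat d_t(u,v)}\frac{T_u}{\mu_u}|y_u^0-g_u^*|^2+3\sum_{k=1}^t\sum_ue^{-2\hat d_{t-k}(u,v)}\sum_j\frac{|\varepsilon_{uj}^k|^2}{\nu_{uj}}.$$
If $\mu_i=\mu$ and $L_i\ge2\mu$ for all $i$, then $\hat d_t\ge d_t/192$.

The nodes therefore do not have to compete. The single algorithm (10) gives each of them the exponent of the best protocol dedicated to it alone. Additional communication links would not improve that exponent.

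We next show that different time scales are necessary for dual gradient methods. Let $\Phi(y)=\sum_if_i^*(y_i)$ be the dual cost on the subspace $y_{ij}=-y_{ji}$, where $f_i^*$ is the convex conjugate. A *synchronized dual method* starts from $y^0=0$, chooses

$$y^k\in\operatorname{span}\{\nabla\Phi(y^0),\dots,\nabla\Phi(y^{k-1})\},$$

and outputs $\hat z_i=h_i(y_i^t)$. Its scalar coefficients may depend on time and on the whole instance, but all nodes use the same ones. This includes conjugate gradients, and Nesterov's method with any common restarting rule.

**Theorem 3.3** Let $J,t\ge1$ be integers and $\kappa=4^J$. There is an instance of (1) on a path, with $\mu_i=1$ and $4\le L_i\le\kappa$, on which every synchronized dual method leaves some node $v$ with

$$\|\hat z_v-z_v^*\|_v\ge\frac{|a^*|}{5\kappa t}\,e^{-6S_v(t)/J}.$$

Synchronization thus costs a factor of order $\log\kappa$ in the exponent, whereas uncoordinated timers cost at most a constant. We have not optimized the constants, so this comparison is asymptotic in $\kappa$.

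Property **(P.2)** also gives a lower bound for the global consensus problem of [2]. It has the order of the bound in [4], with a limit on bits in place of the span assumption.

**Corollary 3.4** Consider $\min_{z\in\mathbb R^p}\sum_if_i(z)$ on a path with $3q$ nodes, where $f_i\in\mathcal F(\mu,L)$ and $0<\mu<L<\infty$. Put $\kappa'=(2L/\mu+1)/3$, and fix a node, a time $t$ and a budget $B=o(p^2)$. For all large $p$, every $(t,B)$-protocol whose messages are seen only by neighbors has an instance with $|z^*|\le1$ on which that node's root-mean-square error is at least

$$\frac1{3\kappa'^{1/4}}\Big(\frac{\sqrt{\kappa'}-1}{\sqrt{\kappa'}+1}\Big)^{\lceil t/q\rceil}.$$

**Remark 3.1** Property **(P.2)** is a worst-case statement over all costs with the given bounds. Subclasses with more structure can be easier. Communication rounds are synchronous throughout: it is the coefficients and timers that are left uncoordinated.

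## IV. Examples

The following examples are computed directly from (6) and Theorem 3.2.

*Isolated difficult nodes.* Suppose that every link has an end with $L_i/\mu_i\le\kappa_0$. By Lemma 3.1(a), $S_v(t)\ge t/\sqrt{\kappa_0}$ at every node. The other nodes may be arbitrarily ill-conditioned, or even nonsmooth.

*One difficult link.* Let $\mu_i=1$ and $L_i=100$, except that two adjacent nodes have $L_i=10^8$. Links away from this pair have length about $0.2007$, while the link between them has length about $2\times10^{-4}$. Every node at least 72 hops from the pair reaches error $10^{-6}|a^*|$ within 71 rounds. In the setting of **(P.2)**, the two difficult nodes need more than 46,000 rounds.

*Gradual deterioration.* On a path with more than $t$ nodes, let $\mu_i=1$ and $L_i=(i+1)^{2\omega}$ with $0<\omega<1$. The lengths decrease along the path, and $\gamma_{i,i+1}\sim2i^{-\omega}$. The shortest $t$-step walk from node 1 therefore never turns back. The optimal error at node 1 is

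$$\exp\Big(-\frac{2+o(1)}{1-\omega}\,t^{1-\omega}\Big),$$

which no single condition number describes.

### A. Robustness

Suppose that the disturbances in (10) satisfy $|\varepsilon^k|\le\bar\varepsilon$ and act only at nodes $u$ with $d_0(u,v)\ge R$. Let $\underline\gamma$ be the smallest link length. For these nodes $d_n(u,v)\ge\max\{R,n\underline\gamma\}$. Summing in **(P.1)** gives

$$\limsup_{t\to\infty}\|z_v^t-z_v^*\|_v\le\frac32\Big(2+\frac{R+1}{\underline\gamma}\Big)e^{-R}\,\bar\varepsilon .$$

This holds for every initial state and every amplitude $\bar\varepsilon$.

## V. Analysis

We begin with the communication problem behind the lower bound. Let $v_0,\dots,v_{t+1}$ be nodes with $v_s\ne v_{s-1}$ for each $s$. Node $v_0$ is given a uniform unit vector $\xi_1\in\mathbb R^m$. For $1\le s\le t$, node $v_s$ is given a Haar matrix $Q_s\in SO(m)$. All these inputs are independent. Define $\xi_{s+1}=Q_s\xi_s$.

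**Lemma 5.1** In any $(t,B)$-protocol with these inputs, every estimate $\hat\xi$ produced by $v_{t+1}$ satisfies

$$\mathbb E|\hat\xi-\xi_{t+1}|^2\ge1-100(t+1)^2\frac{\sqrt{B+1}}m .$$

*Proof:* Fix the seed. Put $\epsilon=\sqrt{B+1}/m$ and $k=\lceil\sqrt{B+1}\rceil$. We may assume $m\ge\max\{4,k\}$, since otherwise the bound is trivial.

Let $X_i$ collect the inputs of node $i$. Let $\Pi_s$ consist of the posts of the first $s$ rounds and the vectors $\xi_1,\dots,\xi_s$. To pass from $\Pi_{s-1}$ to $\Pi_s$, each node $i$ appends a function $Y_i$ of $(\Pi_{s-1},X_i)$. This function is its post, together with $\xi_s$ if $i=v_{s-1}$. By induction, the $X_i$ are independent given $\Pi_s$, and the law of $X_i$ given $\Pi_s$ equals its law given $(\Pi_{s-1},Y_i)$.

Let $\Sigma_s=\mathbb E[\xi_s\xi_s^\top\mid\Pi_{s-1}]$, and let $P_s$ project onto $k$ leading eigenvectors of $\Sigma_s$, chosen measurably. Put $\sigma_s^2=\mathbb E|P_s\xi_s|^2$. Then $\sigma_1^2=k/m\le2\epsilon$. We claim that

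$$\sigma_{s+1}\le\sigma_s+10\sqrt\epsilon,\qquad1\le s\le t. \tag{12}$$

Let $Z$ consist of $\Pi_{s-1}$ and the post of $v_s$ in round $s$. Since $v_s\ne v_{s-1}$, the variables $Q_s$ and $\xi_s$ are independent given $Z$, and $\xi_s$ has the same law given $Z$ as given $\Pi_{s-1}$. Also, $Q_s$ has the same law given $\Pi_s$ as given $Z$. Hence $\Sigma_{s+1}$ and $P_{s+1}$ are functions of $(Z,\xi_s)$.

Put $\xi'=(I-P_s)\xi_s$. Since $\Sigma_s$ has trace one, $\mathbb E[\xi'\xi'^\top\mid Z]\preceq I/k$. For a deterministic matrix $Q$, define

$$F_Z(Q)=\big(\mathbb E\big[\,|P_{s+1}Q\xi'|^2\mid Z\,\big]\big)^{1/2}.$$

The triangle inequality and conditional independence give

$$\sigma_{s+1}\le\sigma_s+\big(\mathbb EF_Z(Q_s)^2\big)^{1/2}.$$

The function $F_Z$ is a seminorm bounded by $|Q|_F/\sqrt k$, so it is $k^{-1/2}$-Lipschitz. The Haar mean of $F_Z^2$ is at most $k/m$. Set

$$H(Z,Q)=\max\{F_Z(Q)-\sqrt{k/m},\,0\},\qquad\lambda=(m-2)k/48.$$

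For an independent Haar matrix $Q'$, (4) gives $\mathbb P\{H(Z,Q')^2\ge x\}\le e^{-2\lambda x}$ for $x>0$. Thus $\mathbb Ee^{\lambda H(Z,Q')^2}\le2$.

The variable $Z$ consists of at most $B$ bits and the vectors $\xi_1,\dots,\xi_{s-1}$, which are independent of $Q_s$. Therefore $I(Q_s;Z)\le B\log2$, and (5) yields

$$\mathbb EH(Z,Q_s)^2\le\frac{48(B+1)\log2}{(m-2)k}\le67\epsilon .$$

Since $\sqrt2+\sqrt{67}<10$, this proves (12). Hence $\sigma_{t+1}^2\le100(t+1)^2\epsilon$.

Finally, given $\Pi_t$, the vector $\xi_{t+1}$ depends only on $X_{v_t}$ and is independent of $X_{v_{t+1}}$. The best estimate from $(\Pi_t,X_{v_{t+1}})$ is therefore $\mathbb E[\xi_{t+1}\mid\Pi_t]$. Its squared norm is at most the largest eigenvalue of $\Sigma_{t+1}$, so its mean squared error is at least $1-\sigma_{t+1}^2$. ■

### A. Proof of Lemma 3.1

(a) The numerator of $K_{ij}$ in (6) exceeds the denominator by $D_iD_j$. Hence $K_{ij}>1$, and

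$$\cosh^2\gamma_{ij}=\frac{(1+\mu_i\nu_j)(1+\mu_j\nu_i)}{D_iD_j},\qquad\sinh^2\gamma_{ij}=\frac{(\mu_i+\mu_j)(\nu_i+\nu_j)}{D_iD_j}. \tag{13}$$

The numbers $c^\pm_{ij}$ are positive and finite. From $\mu_i\nu_i<1$ we get $\mu_i\le c^-_{ij}$ and $c^+_{ij}\le L_i$. Together with $c^-_{ij}<c^+_{ij}$ and the symmetry of $K_{ij}$, this proves (a).

(b) By (7),

$$\sqrt{\rho_{ij}D_i}\,a_{ij}=(\rho_{ij}-\mu_i)z_{ij}+(1-\rho_{ij}\nu_i)g_{ij}.$$

With $g_i\in\partial f_i(z_i)$, this is the optimality condition of (9), which is strongly convex by (a). For the difference of two such pairs, (2) gives

$$|\Delta a_i|^2-|\Delta b_i|^2=\frac4{D_i}\langle\Delta z_i-\nu_i\Delta g_i,\ \Delta g_i-\mu_i\Delta z_i\rangle\ge0.$$

(c) Invert (7) at the end $i$, and substitute $z_{ji}=z_{ij}$ and $g_{ji}=-g_{ij}$ at the end $j$. The link conditions become

$$\begin{aligned}
\sqrt{D_iD_j}\,\alpha_{ji}&=(1+\mu_i\nu_j)\sqrt{\rho_{ji}/\rho_{ij}}\;\alpha_{ij}+(\nu_i+\nu_j)\sqrt{\rho_{ij}\rho_{ji}}\;\beta_{ij},\\
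-\sqrt{D_iD_j}\,\beta_{ji}&=\frac{\mu_i+\mu_j}{\sqrt{\rho_{ij}\rho_{ji}}}\,\alpha_{ij}+(1+\mu_j\nu_i)\sqrt{\rho_{ij}/\rho_{ji}}\;\beta_{ij}.
\end{aligned}$$

By definition,

$$\rho_{ij}\rho_{ji}=\frac{\mu_i+\mu_j}{\nu_i+\nu_j},\qquad\frac{\rho_{ij}}{\rho_{ji}}=\frac{1+\mu_i\nu_j}{1+\mu_j\nu_i}.$$

With (13), the two equations therefore read

$$\alpha_{ji}=\alpha_{ij}\cosh\gamma_{ij}+\beta_{ij}\sinh\gamma_{ij},\qquad-\beta_{ji}=\alpha_{ij}\sinh\gamma_{ij}+\beta_{ij}\cosh\gamma_{ij}.$$

Their sum and difference are $b_{ji}=e^{\gamma_{ij}}a_{ij}$ and $a_{ji}=e^{-\gamma_{ij}}b_{ij}$.

(d) By (b), the undisturbed map (10) is a contraction. By (c), its unique fixed point corresponds to the unique pair satisfying the optimality conditions of (1). The minimizer is unique because the cost is strongly convex on the feasible subspace. ■

### B. Proof of Theorem 3.2

The proof has six steps.

**Step 1: Weighted Contraction**

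Write $[a]_n^2=\sum_ue^{-2d_n(u,v)}|a_u|^2$. Prepending a link to a walk shows that $d_{n+1}(j,v)\le\gamma_{ij}+d_n(i,v)$. By nonexpansiveness,

$$\sum_i\sum_je^{-2d_n(i,v)-2\gamma_{ij}}|\tilde b_{ji}^k|^2\le\sum_je^{-2d_{n+1}(j,v)}|\tilde b_j^k|^2\le[\tilde a^k]_{n+1}^2 .$$

Thus $[\tilde a^{k+1}]_n\le[\tilde a^k]_{n+1}+[\varepsilon^{k+1}]_n$. Since $d_0(v,v)=0$, iteration gives

$$|\tilde a_v^t|\le[\tilde a^t]_0\le[\tilde a^0]_t+\sum_{k=1}^t[\varepsilon^k]_{t-k}.$$

By (8), $\|\tilde z_v^t\|_v\le|\tilde a_v^t|+\frac12|\tilde b_v^t|\le\frac32|\tilde a_v^t|$. This proves **(P.1)**.

**Step 2: Finite Messages**

Start from $a^0=0$, and round each message $e^{-\gamma_{ij}}b_{ji}^k$ to a $\delta$-net of the ball of radius 3 in $\mathbb R^p$. Such a net exists with at most $(1+6/\delta)^p$ points. If $|a^*|\le1$ and $t\sqrt{2|\mathcal E|}\,\delta\le1$, induction gives $|\tilde a^k|\le1+k\sqrt{2|\mathcal E|}\,\delta\le2$, and all messages stay in that ball.

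For fixed $\delta$, this protocol uses $O(p)$ bits. By **(P.1)**, its error is at most $\frac32\big(e^{-S_v(t)}+t\sqrt{2|\mathcal E|}\,\delta\big)$. Letting $p\to\infty$ and then $\delta\to0$ proves the upper bound in **(P.2)**.

**Step 3: Costs That Carry a Wave Along a Walk**

Choose a walk $v_1,\dots,v_{t+1}=v$ of length $S_v(t)$, and any neighbor $v_0$ of $v_1$. Let $m=\lfloor p/(t+1)\rfloor$, and select $t+1$ disjoint groups of $m$ coordinates in $\mathbb R^p$. *Channel $s$* is the $s$-th group on the link $\{v_{s-1},v_s\}$. The channels are disjoint even if the walk repeats a link.

Each $f_i$ will be a sum of functions of disjoint sets of coordinates, of three types. All three belong to $\mathcal F(\mu_i,L_i)$, and so does their sum.

*Absorber.* On coordinates with parameter $\rho$, take $\frac c2|z|^2$ with

$$c=\frac{\rho+\mu_i}{1+\rho\nu_i}\in(\mu_i,L_i).$$

By (7), $\sqrt{\rho D_i}\,b=(\rho+\mu_i)z-(1+\rho\nu_i)g$, so $b=0$.

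*Source.* Adding a linear term to an absorber makes $b$ equal to any prescribed constant vector.

*Relay.* Consider two channels at node $i$, with parameters $\rho$ and $\rho'$, and let $Q\in SO(m)$. Define

$$\mathcal W=\{(\zeta,\zeta'):\sqrt{\rho'}\,\zeta'=\sqrt\rho\,Q\zeta\},\qquad\mathcal W^\perp=\{(\zeta,\zeta'):\zeta'/\sqrt{\rho'}=-Q\zeta/\sqrt\rho\}.$$

Take $\frac{\mu_i}2|z_{\mathcal W}|^2+\frac{L_i}2|z_{\mathcal W^\perp}|^2$, where the subscripts denote orthogonal projections. For $L_i=\infty$, the second term means the constraint $z\in\mathcal W$. In both cases, $g$ is a subgradient at $z$ exactly when $z-\nu_ig\in\mathcal W$ and $g-\mu_iz\in\mathcal W^\perp$. By (7), this says $\alpha'=Q\alpha$ and $\beta'=-Q\beta$, that is,

$$b'=Qa,\qquad b=Q^\top a'.$$

Draw $\xi_1,Q_1,\dots,Q_t$ as in Lemma 5.1. On channel 1, give $v_0$ a source with $e^{-\gamma_{v_0v_1}}b=\xi_1/\sqrt{M_t}$. For $1\le s\le t$, give $v_s$ the relay with matrix $Q_s$ from channel $s$ to channel $s+1$. Put absorbers on all remaining coordinates, including the end of channel $t+1$ at $v$. Each cost depends only on the random inputs of its own node.

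**Step 4: The Lower Bound**

Let $\ell_s$ be the length of the walk $v_1,\dots,v_s$. Substitution in (10) shows that the fixed point has the incoming wave

$$M_t^{-1/2}e^{-\ell_s}\xi_s$$

at the end $v_s$ of channel $s$, and that all other incoming waves vanish. Since $(1-e^{-2\gamma_{ij}})^{-1}=\frac12(1+\sqrt{K_{ij}})$,

$$|a^*|^2=M_t^{-1}\sum_{s=1}^{t+1}e^{-2\ell_s}\le1.$$

At the final absorber $b^*=0$, so (8) gives

$$\sqrt{\rho D_v}\,z^*=\frac{1+\rho\nu_v}{2\sqrt{M_t}}\,e^{-S_v(t)}\,\xi_{t+1}.$$

An estimate of $z_v^*$ thus yields an estimate of $\xi_{t+1}$. The supremum over instances is at least the average over this random instance, so Lemma 5.1 gives

$$E_v(t;p,B)^2\ge\frac{e^{-2S_v(t)}}{4M_t}\Big(1-\frac{100(t+1)^2\sqrt{B+1}}{\lfloor p/(t+1)\rfloor}\Big).$$

The last factor tends to one when $B=o(p^2)$. This completes **(P.2)**.

**Step 5: Dissipation at Nodes and Links**

We turn to (11), whose equilibrium is $x_i=y_i=g_i^*$, with $r_i^*=z_i^*-\nu_ig_i^*$. The function $\phi_i=f_i^*-\frac{\nu_i}2|\cdot|^2$ is convex with a $\mu_i^{-1}$-Lipschitz gradient, and $r_i^k=\nabla\phi_i(x_i^k)$. Put

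$$\psi_i(x)=\phi_i(x)-\phi_i(g_i^*)-\langle r_i^*,x-g_i^*\rangle,\qquad\delta_i^k=r_i^k-r_i^{k-1},\qquad V_i^k=\tau_i^k\psi_i(x_i^{k+1}).$$

We have $\tilde y_i^k=\tilde x_i^{k+1}+(\tau_i^k-1)(x_i^{k+1}-x_i^k)$. Apply (3) to $\psi_i$ at $x=x_i^{k+1}$, once with $x'=g_i^*$ and once with $x'=x_i^k$. This gives

$$\langle\tilde r_i^{k+1},\tilde y_i^k\rangle\ge V_i^k-(\tau_i^k-1)\psi_i(x_i^k)+\frac{\mu_i}2|\tilde r_i^{k+1}|^2+\frac{\mu_i}2(\tau_i^k-1)|\delta_i^{k+1}|^2 .$$

For $k\ge1$, **(C.1)** and **(C.2)** imply $2T_i\le\tau_i^k-1\le(1-\frac1{12T_i})\tau_i^{k-1}$. Hence

$$V_i^k\le\Big(1-\frac1{12T_i}\Big)V_i^{k-1}+\langle\tilde r_i^{k+1},\tilde y_i^k\rangle-\frac{\mu_i}2|\tilde r_i^{k+1}|^2-\mu_iT_i|\delta_i^{k+1}|^2. \tag{14}$$

Now fix a link. Write $\eta=\eta_{ij}$ and $T=T_{ij}$, omit the link index from vectors, and let $\sum'$ run over the two orientations of the link. Define

$$V_{ij}^k=\frac{|\tilde y^k|^2}{2\eta}+{\sum}'\big(2\eta|\delta^{k+1}|^2-\langle\delta^{k+1},\tilde y^k\rangle\big).$$

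The inequality $|\langle\delta,y\rangle|\le|y|^2/(8\eta)+2\eta|\delta|^2$ shows that

$$\frac{|\tilde y^k|^2}{4\eta}\le V_{ij}^k\le\frac{3|\tilde y^k|^2}{4\eta}+4\eta{\sum}'|\delta^{k+1}|^2. \tag{15}$$

Subtract the equilibrium from the update for $y^k$, and take the inner product with $\tilde y^k$. Use $\bar r^k-r^*=\tilde r^{k+1}-\delta^{k+1}+\delta^k$. With $\Delta=y^k-y^{k-1}$, we obtain

$$\begin{aligned}
V_{ij}^k-V_{ij}^{k-1}={}&-\nu_{ij}|\tilde y^k|^2-{\sum}'\langle\tilde r^{k+1},\tilde y^k\rangle-\langle\varepsilon^k,\tilde y^k\rangle+2\eta{\sum}'|\delta^{k+1}|^2\\
&-{\sum}'\Big(\frac{|\Delta|^2}{4\eta}+\langle\delta^k,\Delta\rangle+2\eta|\delta^k|^2\Big).
\end{aligned}$$

The second line is nonpositive. Add $V_{ij}^k/(8T)$ to both sides, and bound it on the right by (15), using $1/(\eta T)=4\nu_{ij}$. Also use $|\langle\varepsilon,y\rangle|\le\nu_{ij}|y|^2/8+2|\varepsilon|^2/\nu_{ij}$. The result is

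$$\Big(1+\frac1{8T}\Big)V_{ij}^k\le V_{ij}^{k-1}+\frac{2|\varepsilon^k|^2}{\nu_{ij}}+{\sum}'\Big(\frac{5\eta}2|\delta^{k+1}|^2-\frac{\nu_{ij}}4|\tilde y^k|^2-\langle\tilde r^{k+1},\tilde y^k\rangle\Big). \tag{16}$$

**Step 6: A Lyapunov Function Centered at One Node**

For $0\le k\le t$, set

$$w_i^k=e^{-2\hat d_{t-k}(i,v)},\qquad w_{ij}^k=\min\{w_i^k,w_j^k\}.$$

A walk from $i$ can be preceded by a round trip on the shortest link at $i$, or by one step from a neighbor. Therefore

$$1\le w_i^k/w_i^{k-1}\le e^{1/(12T_i)},\qquad w_i^k/w_j^k\le e^{1/(24T_{ij})}.$$

Since $T_i,T_j\ge T_{ij}>1$, it follows that

$$\frac{w_{ij}^k}{w_{ij}^{k-1}}\le1+\frac1{8T_{ij}},\qquad1\le\frac{w_i^k}{w_{ij}^{k-1}}\le1+\frac1{4T_{ij}}.$$

Multiply (14) by $w_i^k$ and (16) by $w_{ij}^{k-1}$, and sum over nodes and links. The definition of $T_{ij}$ gives $\mu_i\nu_{ij}T_{ij}^2\ge1$. Hence $\frac52\eta_{ij}\le\mu_iT_i$, and the terms in $\delta$ have a nonpositive sum. At each end of each link, the inner products contribute at most

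$$\frac{w_{ij}^{k-1}}{4T_{ij}}\,|\tilde r_{ij}^{k+1}|\,|\tilde y_{ij}^k|\le w_{ij}^{k-1}\Big(\frac{\mu_i}2|\tilde r_{ij}^{k+1}|^2+\frac{\nu_{ij}}4|\tilde y_{ij}^k|^2\Big),$$

which the negative terms absorb. Thus $W^k=\sum_iw_i^kV_i^k+\sum_{\mathcal E}w_{ij}^kV_{ij}^k$ satisfies

$$W^k\le W^{k-1}+\sum_uw_u^k\sum_j\frac{|\varepsilon_{uj}^k|^2}{\nu_{uj}}. \tag{17}$$

Initially $x^1=x^0=y^0$ and $\delta^1=0$. So $V_u^0\le3T_u|\tilde y_u^0|^2/\mu_u$ and $V_{ij}^0\le2(\mu_i^{-1}+\mu_j^{-1})|\tilde y_{ij}^0|^2$, which give

$$W^0\le5\sum_uw_u^0\frac{T_u}{\mu_u}|\tilde y_u^0|^2 .$$

At time $t$, we have $w_v^t=1$ and $w_{vj}^t\ge e^{-1/24}$. By (3), $\mu_v|\tilde r_v^{t+1}|^2\le\frac23V_v^t$. By (15), $\mu_v\nu_v^2|\tilde y_{vj}^t|^2\le V_{vj}^t$. Therefore

$$\mu_v|\hat z_v^t-z_v^*|^2\le\frac43V_v^t+2\sum_jV_{vj}^t\le3W^t .$$

Summing (17) proves the estimate in **(P.3)**.

If $\mu_i=\mu$ and $L_i\ge2\mu$, then $D_i\ge\frac12$, and (13) gives

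$$\gamma_{ij}\le\sinh\gamma_{ij}\le2\sqrt{2\mu\nu_{ij}}=4/T_{ij}.$$

Hence $\hat d_t\ge d_t/192$. ■

### C. Proof of Theorem 3.3

Form a path from $J$ segments of $2t+2$ nodes each, with $L_i=4^j$ on segment $j$. Let $v_j$ and $v_j'$ be the middle nodes of that segment. Walks of $t$ steps from $v_j$ stay in the segment, so

$$S_{v_j}(t)=2t\operatorname{artanh}2^{-j}\ge2^{1-j}t.$$

Take $p=2t^2+1$, and let $\lambda_{j1},\dots,\lambda_{jp}$ be equally spaced from $4^{-j}$ to $1$. On their common link, give $v_j$ and $v_j'$ the costs $\sum_c\big(z_c^2/(2\lambda_{jc})\pm z_c\big)$, with opposite signs. Every other block has cost $|z|^2/2$. Then $z^*=0$, and $g^*$ has entries $\pm1$ on the middle links and vanishes elsewhere. Since $\rho=2^j$ on middle link $j$, (7) gives $|a^*|^2\le2p\sum_j2^{-j}\le6t^2$.

The dual cost is a separable quadratic. By induction, a synchronized method has a single polynomial $P$, with $\deg P\le t$ and $P(0)=1$, such that the errors of $v_j$ on its middle link are $-\lambda_{jc}P(\lambda_{jc})$. On an interval of length $\Lambda$, Markov's inequality gives $\max|P'|\le(2t^2/\Lambda)\max|P|$. So the maximum of $|P|$ on our grid is at least half its maximum on the interval. As $\rho D_{v_j}\ge1$,

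$$\|\hat z_{v_j}-z^*_{v_j}\|_{v_j}\ge\frac1{2\kappa}\max_{[4^{-j},1]}|P|\ge\frac{|a^*|}{5\kappa t}\max_{[4^{-j},1]}|P|.$$

It remains to show that the last maximum exceeds $e^{-12t2^{-j}/J}$ for some $j$. The argument is in the style of Bode's sensitivity integral. If the claim fails, then

$$\log|P(\lambda)|\le-6t\sqrt\lambda/J\quad\text{on }[s^2,1],\qquad s:=2^{-J}.$$

Put $\lambda(\zeta)=s^2+(1-s^2)(2-\zeta-\zeta^{-1})/4$. Then $\zeta^tP(\lambda(\zeta))$ is a polynomial in $\zeta$, and $\lambda(\zeta_0)=0$ at $\zeta_0=(1-s)/(1+s)$. At $\zeta=e^{\mathrm i\vartheta}$ we have $\lambda=s^2+(1-s^2)\sin^2(\vartheta/2)$, and the Poisson kernel of $\zeta_0$ equals $s/\lambda$. Subharmonicity of the log-modulus gives

$$t\log\frac1{\zeta_0}\ge\frac{6ts}{\pi J}\int_0^\pi\frac{d\vartheta}{\sqrt\lambda}\ge\frac{6ts}{\pi J}\int_0^\pi\frac{d\vartheta}{s+\vartheta/2}\ge\frac{12\log2}\pi\,ts>2.6\,ts .$$

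But $s\le\frac12$ implies $\log(1/\zeta_0)\le2s\log3<2.2\,s$, a contradiction. ■

### D. Proof of Corollary 3.4

Take a two-node instance $F_1,F_2\in\mathcal F(3\mu/2,\,L+\mu/2)$ of (1). Give the first $q$ nodes the cost $F_1-\frac\mu4|z|^2$, the middle $q$ nodes the cost $\frac\mu2|z|^2$, and the last $q$ nodes the cost $F_2-\frac\mu4|z|^2$. These costs lie in $\mathcal F(\mu,L)$ and sum to $q(F_1+F_2)$.

Let one party simulate each outer group. Both know the middle costs. A message entering the middle group cannot affect the messages sent by the opposite group during the next $q$ rounds. In one board round, each party can therefore compute and post its next $q$ messages to the middle group. After $\lceil t/q\rceil$ board rounds, at least one party can compute the output of the given node.

For the two-node problem, $e^{-\gamma}=(\sqrt{\kappa'}-1)/(\sqrt{\kappa'}+1)$ and $M_{\lceil t/q\rceil}\le\sqrt{\kappa'}$. The node norms are a common multiple of $|\cdot|$. By (8) and Lemma 3.1(c),

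$$\|z^*\|_1=\tfrac12(1+\kappa'^{-1/2})\,|a_{12}^*+a_{21}^*|\le\sqrt2\,|a^*|.$$

Apply Step 4, with the source rescaled so that $|z^*|\le1$. The claim follows because $2\sqrt2<3$. ■

## VI. Conclusions

For Problem (1) under Assumption 3.1, in large dimension and with subquadratic communication, the optimal error exponent of each node is the length of a shortest walk. One robust, locally tuned algorithm attains all of these exponents at once. When the nodes share a strong convexity constant and have condition bounds of at least two, dual dynamics with individual restarting timers attain them up to a universal factor. Synchronized dual methods cannot.

This paper leaves open the gap of order $\sqrt{M_t}$ in the prefactor, the exact exponent when only the dual oracle is available, and the node-wise rates when two nonsmooth nodes are adjacent.
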